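# On the Choice of Kernel for Finite Samples in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Summary**

We compare kernel estimates of a density, or of a regression function under a random design of known density, by their $L_p$ risks on $\mathbb R^d$. For $1<p<\infty$, any two symmetric log-concave kernels, each with its best bandwidth matrix, have risks within a factor depending on $p$ alone. The factor is free of the kernels, the dimension, the sample size and the function estimated. For $p=2$, no symmetric unimodal kernel improves on a symmetric log-concave one by more than an absolute factor. The proof uses the slicing theorem of convex geometry, and the result implies that theorem for symmetric bodies. For $p=1$ the conclusion fails, by a factor of order at least $d^{1/4}$. A version is given for the fixed-design Priestley–Chao estimate on an interval, with a factor that also involves the spacings and the signal-to-noise ratio.

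*Keywords:* NONPARAMETRIC REGRESSION; KERNEL ESTIMATES; FINITE-SAMPLE EFFICIENCY; LOG-CONCAVITY; SLICING PROBLEM

## 1. Introduction

Users of kernel estimates are commonly told that the bandwidth matters and the kernel does not. The usual evidence is a table of asymptotic constants, computed for a twice differentiable function as the sample size tends to infinity (Epanechnikov, 1969; Marron and Nolan, 1988; Wand and Jones, 1995). One would like to know whether the advice is sound for the sample in hand and for an arbitrary function.

Benedetti (1977) drew up such a table for the estimate of Priestley and Chao (1972). She concluded that the choice of kernel is asymptotically not critical, but warned that in finite samples the best kernel may depend on the regression function. This dependence is known for densities (Watson and Leadbetter, 1963; see also Cline, 1988), and exact risks have been computed in particular cases (Marron and Wand, 1992; Byholt and Hjort, 2026). The closest general results known to us concern only the bias. The comparison theorems of Shapiro (1968), Ditzian and Ivanov (1993) and Ditzian and Runovskii (1999) show that various averaging operators have equivalent approximation errors, with constants that may depend on the operators and on the dimension.

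We show that, among symmetric log-concave kernels, the advice holds up to a constant in every finite sample and every dimension, for $L_p$ loss with $1<p<\infty$ (Theorem 2). No smoothness is assumed. The statement concerns risks, not equivalent sample sizes, and our constants are not the few per cent of the asymptotic tables. The restriction $p>1$ is necessary. In $L_1$ there are densities for which the product uniform kernel has risk tending to zero as $d\to\infty$, while the normal kernel, with the same sample sizes, fails for every bandwidth matrix (Theorem 5).

## 2. The Estimate

Let $(X_1,V_1),\dots,(X_n,V_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $E|V|^p<\infty$. Suppose that there is a function $g\in L_p(\mathbb R^d)$ with $E\{V1(X\in A)\}=\int_A g$ for all Borel sets $A$. The estimate of $g$ is

$$g_K(x)=n^{-1}\sum_{i=1}^n V_i\,K(x-X_i), \tag{1}$$

and its mean is $K*g$. With $V=1$, this is the Rosenblatt–Parzen density estimate. If $X$ has known density $q$ and $V=Y/q(X)$, then $g$ is the regression function $E(Y\mid X=x)$, set to zero where $q=0$. In that case (1) is the Priestley–Chao estimate with each spacing replaced by its nominal size $1/\{nq(X_i)\}$ (compare Mack and Müller, 1989).

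For a random function $Z$ put $|||Z|||=(E\int|Z|^p\,dx)^{1/p}$. The risk is

$$R_p(K)=|||g_K-g|||.$$

A nonsingular bandwidth matrix $H$ replaces $K$ by $K_H(x)=|\det H|^{-1}K(H^{-1}x)$.

Let $\mathcal K$ be the class of kernels satisfying

$$\text{(a) } K\ge 0;\quad \text{(b) } \int K=1;\quad \text{(c) } K(x)=K(-x);\quad \text{(d) } \log K \text{ is concave}. \tag{2}$$

We take these kernels to be upper semicontinuous, and write $\Sigma_K$ for the covariance matrix. A kernel is *isotropic* if $\Sigma_K=I$. A square integrable kernel satisfying (a)–(c) is *unimodal* if the sets $\{K>y\}$, $y>0$, are convex. Examples are given in Table 1. The class $\mathcal K$ is also closed under products, and it contains all five kernels of characteristic exponent 2 in Benedetti's table.

TABLE 1. *Some kernels on $\mathbb R^d$, where $\|\cdot\|$ is any norm*

| Kernel | Proportional to | Class |
|---|---|---|
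| Uniform | $1(\lVert x\rVert\le1)$ | $\mathcal K$ |
| Triangular | $(1-\lVert x\rVert)_+$ | $\mathcal K$ |
| Quadratic | $(1-\lVert x\rVert^2)_+$ | $\mathcal K$ |
| Normal | $\exp(-\lVert x\rVert^2/2)$ | $\mathcal K$ |
| Double exponential | $\exp(-\lVert x\rVert)$ | $\mathcal K$ |
| Cauchy | $(1+\lVert x\rVert^2)^{-(d+1)/2}$ | unimodal |

The Fourier transforms of $K$ and $L$ are $\kappa$ and $\lambda$. The symbol $|\cdot|$ denotes Euclidean length or, for a set, volume. The letters $c,C$ denote positive absolute constants, and $C_p$ denotes a constant depending only on $p$; their values may change from line to line. We use repeatedly that a ball of radius $r\sqrt d$ has volume at most $(2\pi e r^2)^{d/2}$.

The following facts are known.

**Lemma 1.** Let $K\in\mathcal K$ be isotropic, and let $\xi$ have density $K$. Then

(i) $(E|\langle\xi,v\rangle|^q)^{1/q}\le Cq|v|$ for $q\ge1$ and $v\in\mathbb R^d$;

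(ii) $|\kappa(t)|\le 1-c\min(1,|t|^2)$, and $|1-\kappa(t)-|t|^2/2|\le C|t|^4$;

(iii) $c^d\le\sup K\le C^d$;

(iv) with $\tau=\frac14(8\pi e)^{-d/2}$, the symmetric convex set $T_K=\{x:|x|\le2\sqrt d,\ K(x)\ge\tau\}$ has volume at least $c^d$.

*Proof.* Part (i) is due to Borell (1974), and it gives the second half of (ii) by Taylor's formula.

The first half of (ii) goes back to Bourgain (1986). The variable $\langle\xi,t/|t|\rangle$ is symmetric and log-concave, so it is distributed as $AU$, with $U$ uniform on $[-1,1]$ and $A\ge0$ independent of $U$. Here $EA^2=3$ and $EA^4\le C$, so $P(A\ge1)\ge c$ by the Paley–Zygmund inequality. Now use $|\sin y/y|\le1-c\min(1,y^2)$.

The upper bound in (iii) is the slicing theorem, proved by Klartag and Lehec (2025) using a bound of Guan (2024). Its forms for convex bodies and for symmetric log-concave densities are equivalent (Ball, 1988).

Finally, $K$ has mass at most $\frac14$ outside the ball $|x|\le2\sqrt d$, and at most $\frac14$ on the part of that ball where $K<\tau$. Thus $\int_{T_K}K\ge\frac12$. This gives $\sup K\ge\tau$ and $|T_K|\ge 1/(2\sup K)$. ∎

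For general covariance, (iii) reads $c^d\le(\det\Sigma_K)^{1/2}\sup K\le C^d$.

The next two sections compare the biases and the stochastic errors of two kernels. The comparisons are combined in Section 5, and Section 6 treats $p=1$.

## 3. Comparison of Biases

We identify a bounded function of $t$ with the operator that multiplies Fourier transforms by it, and write $\|\cdot\|_{p\to p}$ for the norm of that operator on $L_p$.

Let $\mathcal Rf$ be the vector of Riesz transforms of $f$, with multiplier $-it/|t|$. Stein (1983) proved that $\|\,|\mathcal Rf|\,\|_p\le C_p\|f\|_p$ for $1<p<\infty$, with $C_p$ independent of $d$.

**Lemma 2.** Let $K\in\mathcal K$ be isotropic, and put $a_K(t)=\{1-\kappa(t)\}/|t|^2$. Then $\|a_K\|_{p\to p}\le C_p$ for $1<p<\infty$.

*Proof.* Let $\xi$ have density $K$. By Taylor's formula and symmetry,

$$a_K(t)=\int_0^1(1-s)\,E\Big\{\frac{\langle\xi,t\rangle^2}{|t|^2}\,e^{is\langle\xi,t\rangle}\Big\}ds .$$

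Hence, for real Schwartz functions $f$ and $\phi$,

$$\int (a_Kf)\,\phi\,dx=\int_0^1(1-s)\,E\int\langle\xi,\mathcal Rf(x+s\xi)\rangle\,\langle\xi,\mathcal R\phi(x)\rangle\,dx\,ds .$$

Apply Hölder's inequality jointly in $(\xi,x)$, with exponents $p$ and $p'=p/(p-1)$. The translation by $s\xi$ disappears on integrating over $x$, so the absolute value of the right side is at most

$$\Big(\int E|\langle\xi,\mathcal Rf(x)\rangle|^pdx\Big)^{1/p}\Big(\int E|\langle\xi,\mathcal R\phi(x)\rangle|^{p'}dx\Big)^{1/p'}.$$

By Lemma 1(i) and Stein's theorem, this is at most $C_p\|f\|_p\|\phi\|_{p'}$. ∎

The converse estimate is obtained by constructing an approximate inverse. Its error is controlled by interpolating between a small $L_2$ bound and a crude $L_q$ bound, a device familiar from work on maximal functions (Bourgain, 1986).

**Theorem 1.** Let $1<p<\infty$ and $h\ge1$. If $K,L\in\mathcal K$ and $\Sigma_K=h^2\Sigma_L$, then for all $g\in L_p(\mathbb R^d)$,

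$$\|g-K*g\|_p\le C_p\,h^2\,\|g-L*g\|_p .$$

*Proof.* After a linear change of variables, $L$ is isotropic and $K$ is the dilation by $h$ of an isotropic kernel $K_0$. For an integer $m\ge1$, to be chosen later, put

$$P(t)=(1+m|t|^2)^{-1},\qquad B(t)=1-P(t)=m|t|^2P(t).$$

The function $P$ is the Fourier transform of a mixture of normal laws. Hence $\|P\|_{q\to q}\le1$ and $\|B\|_{q\to q}\le2$ for every $q$.

We have the identity

$$1-\kappa(t)=B(t)\{1-\kappa(t)+h^2m^{-1}a_{K_0}(ht)\}.$$

Dilation does not change the norm of a multiplier, so Lemma 2 gives

$$\|g-K*g\|_p\le C_ph^2\|Bg\|_p. \tag{3}$$

It remains to bound $\|Bg\|_p$. Put $e=2a_L-1$ and $N=m^2$, and define

$$S=2mP^2+B^2\sum_{j=0}^{N-1}\lambda^j,\qquad Z=B\lambda^N-Pe .$$

Since $2mP(1-\lambda)=B(1+e)$ and $P+B=1$,

$$S(1-\lambda)=B\{P(1+e)+B(1-\lambda^N)\}=B(1-Z). \tag{4}$$

By Lemma 1(ii), $|e(t)|\le C|t|^2$, so $|Pe|\le C/m$. Writing $y=\min(1,|t|^2)$, the same lemma gives

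$$|B\lambda^N|\le my\exp(-cNy)\le Cm/N=C/m.$$

Thus $\|Z\|_{2\to2}\le C/m$. Lemma 2 also shows that $\|Z\|_{q\to q}\le C_q$ for every $1<q<\infty$, uniformly in $m$.

Take $q=2p$ if $p\ge2$, and $q=(1+p)/2$ otherwise. The Riesz–Thorin theorem gives $\|Z\|_{p\to p}\le C_pm^{-\theta}$, where $\theta>0$ depends only on $p$. Fix $m=m(p)$ so that this bound is at most $\frac12$.

Then $1-Z$ has an inverse of norm at most 2 on $L_p$, and $\|S\|_{p\to p}\le2m+4m^2$. By (4),

$$\|Bg\|_p\le(4m+8m^2)\,\|g-L*g\|_p .$$

Together with (3), this proves the theorem. ∎

## 4. Comparison of Stochastic Errors

Kernels with the same covariance can have variances differing by a factor exponential in $d$. A fixed dilation absorbs this factor, whatever the design. The covering argument below is of the kind introduced by Milman (1986).

**Lemma 3.** For $1<p<\infty$ there is a number $h_p\ge1$, depending only on $p$, with the following property. If $K,L\in\mathcal K$ and $\Sigma_K=h_p^2\Sigma_L$, then for all points $x_i$ and real numbers $v_i$,

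$$\Big\|\Big\{\sum_{i=1}^n v_i^2K^2(\cdot-x_i)\Big\}^{1/2}\Big\|_p\le\frac12\Big\|\Big\{\sum_{i=1}^n v_i^2L^2(\cdot-x_i)\Big\}^{1/2}\Big\|_p . \tag{5}$$

*Proof.* Again let $L$ be isotropic, and let $K(x)=h^{-d}K_0(x/h)$ with $K_0$ isotropic and $h\ge1$. Put $r=\min(p,2)$ and

$$K^\sharp(x)=\sup_{|y|\le3\sqrt d}K_0(x+y).$$

We first show that

$$\int(K^\sharp)^r\le C^d. \tag{6}$$

For $y\in T_{K_0}$, log-concavity gives

$$K_0(x/2)^2\ge K_0(x+y)K_0(-y)\ge\tau K_0(x+y).$$

By Lemma 1(iii), therefore, $K_0(x+y)\le C^dK_0(x/2)$.

Choose a maximal family of points $w_l$ in the ball of radius $3\sqrt d$ such that the sets $w_l+T_{K_0}/2$ are disjoint. These sets lie in the ball of radius $4\sqrt d$, so Lemma 1(iv) bounds their number by $C^d$. By maximality, the sets $w_l+T_{K_0}$ cover the smaller ball. Hence

$$K^\sharp(x)\le C^d\sum_lK_0\{(x+w_l)/2\},$$

and $\int K^\sharp\le C^d$. Since also $K^\sharp\le C^d$, (6) follows.

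Next choose a maximal family of points $z_j\in\mathbb R^d$ such that the sets $z_j+T_L/2$ are disjoint. The sets $z_j+T_L$ cover $\mathbb R^d$. Put $c_j=\tau^{-1}\sup_{z_j+T_L}K$. On $z_j+T_L$ we have $K\le c_jL(\cdot-z_j)$, so everywhere

$$K^2\le\sum_jc_j^2L^2(\cdot-z_j). \tag{7}$$

Every point of $z_j+T_L$ is within distance $3\sqrt d$ of every $x\in z_j+T_L/2$. For such $x$, therefore, $c_j\le\tau^{-1}h^{-d}K^\sharp(x/h)$. Integrating over these disjoint sets and using (6),

$$\sum_jc_j^r\le\tau^{-r}\,|T_L/2|^{-1}\,h^{d(1-r)}\int(K^\sharp)^r\le(Ch^{1-r})^d .$$

Since $r>1$, we can choose $h=h_p$ so that this is at most $2^{-r}$ for every $d$.

Let $F_K$ and $F_L$ be the two sums in (5). By (7), $F_K\le\sum_jc_j^2F_L(\cdot-z_j)$. If $p\ge2$, Minkowski's inequality gives

$$\|F_K\|_{p/2}\le\Big(\sum_j c_j^2\Big)\|F_L\|_{p/2}.$$

If $p<2$, subadditivity of $y\mapsto y^{p/2}$ gives

$$\int F_K^{p/2}\le\Big(\sum_j c_j^p\Big)\int F_L^{p/2}.$$

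In either case (5) follows. ∎

To pass to risks, define

$$b(K)=\|g-K*g\|_p,\qquad s(K)=|||g_K-K*g|||,\qquad u(K)=n^{-1}\Big|\Big|\Big|\Big\{\sum_iV_i^2K^2(\cdot-X_i)\Big\}^{1/2}\Big|\Big|\Big| .$$

Jensen's inequality and the triangle inequality give

$$b(K)\le R_p(K),\qquad s(K)\le2R_p(K),\qquad R_p(K)\le b(K)+s(K). \tag{8}$$

**Lemma 4.** Let $1<p<\infty$, and let $K,L\in L_p$ be probability densities. If $b(K)\le A\,b(L)$ and $u(K)\le u(L)/2$, then $R_p(K)\le C_p(1+A)R_p(L)$.

*Proof.* The quantity $u(L)$ is finite, because $E|V|^p<\infty$.

Let $\tilde u(K)$ be defined as $u(K)$, but with each $V_iK(\cdot-X_i)$ centred at its mean $K*g$. The Marcinkiewicz–Zygmund inequality, applied at each $x$, gives a constant $A_p$ with

$$A_p^{-1}\tilde u(K)\le s(K)\le A_p\tilde u(K).$$

By the triangle inequality, followed by the Cauchy–Schwarz and Jensen inequalities,

$$|u(K)-\tilde u(K)|\le n^{-1/2}\|K*g\|_p\le u(K).$$

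The same statements hold for $L$. It follows that $s(K)\le2A_pu(K)\le A_pu(L)$, and that

$$u(L)\le A_ps(L)+n^{-1/2}\|g\|_p\le A_ps(L)+b(K)+n^{-1/2}\|K*g\|_p\le A_ps(L)+b(K)+\tfrac12u(L).$$

Thus $s(K)\le2A_p^2s(L)+2A_pb(K)$. The result now follows from (8). ∎

## 5. Choice of Kernel

We can now state the main result.

**Theorem 2.** Let $1<p<\infty$. There are constants $h_p$ and $C_p$, depending only on $p$, such that the following holds for every $d$, every $n$ and every distribution of $(X,V)$ as in Section 2. If $K,L\in\mathcal K$ and $\Sigma_K=h_p^2\Sigma_L$, then $R_p(K)\le C_pR_p(L)$. Consequently, for any two kernels $K,L\in\mathcal K$,

$$C_p^{-1}\le\frac{\inf_HR_p(K_H)}{\inf_HR_p(L_H)}\le C_p ,$$

unless both infima are zero.

*Proof.* Theorem 1 gives $b(K)\le C_pb(L)$. Lemma 3, applied to each realization of the sample, gives $u(K)\le u(L)/2$. Now apply Lemma 4. For the second assertion, note that $\mathcal K$ is closed under changes of bandwidth, and that $H$ can be chosen to give $K_H$ any positive definite covariance. ∎

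The rule for exchanging bandwidths involves neither $g$ nor $n$. If both covariances are multiples of the identity, as for the usual product and spherical kernels, the comparison also holds with scalar bandwidths throughout.

For mean integrated squared error, the competing kernel need not be log-concave or have any moments. It then has no covariance to match, and we construct a substitute from its level sets.

**Theorem 3.** Let $K\in\mathcal K$, and let $L$ be symmetric and unimodal. There is a matrix $H$, depending only on $K$ and $L$, such that $R_2(K_H)\le CR_2(L)$ for every $n$ and every distribution of $(X,V)$ as in Section 2. The constant $C$ is absolute.

*Proof.* Let $D_y=\{L>y\}$. Let $U_y$ be the uniform density on $D_y$, and $\Sigma_y$ its covariance. Then $L=\int U_y\,\nu(dy)$, where $\nu(dy)=|D_y|\,dy$ is a probability measure on $(0,\infty)$.

Choose $y_1<y_0$ with $\nu(0,y_1]=\frac14$ and $\nu(0,y_0]=\frac12$, and write $D_0,\Sigma_0,U_0$ for the objects at level $y_0$. At least half the mass of $L$ lies in $D_0$, so

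$$\|L\|_2^2\ge1/(4|D_0|). \tag{9}$$

Let $E_\nu$ denote expectation under $\nu$ conditioned on $[y_1,y_0]$. On that interval $D_0\subset D_y\subset D_{y_1}$, so the eigenvalues of $\Sigma_y$ are bounded away from zero and infinity. It follows that

$$F(\Sigma)=2E_\nu\log\det(\Sigma+\Sigma_y)-\log\det\Sigma$$

tends to infinity as any eigenvalue of $\Sigma$ tends to zero or infinity. Let $\Sigma$ be a positive definite minimizer of $F$. This is the matrix mean studied by Sra (2016).

At the minimum, $2E_\nu(\Sigma+\Sigma_y)^{-1}=\Sigma^{-1}$. Hence

$$E_\nu\{\Sigma-\Sigma(\Sigma+\Sigma_y)^{-1}\Sigma\}=\Sigma/2 .$$

The quadratic form of the matrix in braces is

$$\min_v\{(t-v)^T\Sigma(t-v)+v^T\Sigma_yv\}\le\min(t^T\Sigma t,\ t^T\Sigma_yt).$$

Considering separately the cases $t^T\Sigma t\le1$ and $t^T\Sigma t>1$, we obtain

$$E_\nu\min(1,t^T\Sigma_yt)\ge\tfrac12\min(1,t^T\Sigma t).$$

Apply Lemma 1(ii) to the $U_y$ with $y_1\le y\le y_0$. The other components contribute nonnegatively to $1-\lambda$, so

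$$1-\lambda(t)\ge c\min(1,t^T\Sigma t). \tag{10}$$

We next bound $\det\Sigma$ from below. For $y_1\le y\le y_0$, the kernel $U_0*U_y$ belongs to $\mathcal K$ and has covariance $\Sigma_0+\Sigma_y$. It is supported in the closure of $2D_y$, so its supremum is at least $2^{-d}/|D_y|$. Lemma 1(iii), applied to this kernel and then to $U_y$, gives

$$\det(\Sigma_0+\Sigma_y)\le C^d|D_y|^2\le C^d\det\Sigma_y .$$

Since $F(\Sigma)\le F(\Sigma_0)$ and $\det(\Sigma+\Sigma_y)\ge\det\Sigma_y$, it follows that

$$\det\Sigma\ge c^d\det\Sigma_0\ge c^d|D_0|^2 .$$

Choose $H$ so that $K_H$ has covariance $h^2\Sigma$. By Lemma 1(iii) and (9),

$$\|K_H\|_2^2\le\sup K_H\le(C/h)^d/|D_0|\le\|L\|_2^2/4,$$

provided $h$ is a large enough absolute constant. For $p=2$ we have $u(K)^2=n^{-1}EV^2\,\|K\|_2^2$, so $u(K_H)\le u(L)/2$.

The Fourier transform of $K_H$ differs from 1 by at most $\min(2,h^2t^T\Sigma t/2)$. By (10) and Plancherel's theorem, $b(K_H)\le Cb(L)$. Lemma 4 completes the proof. ∎

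The use of the slicing theorem cannot be avoided, because Theorem 2 for $p=2$ implies it for symmetric bodies. (Bobkov and Madiman, 2011, give a related formulation of slicing in terms of entropy.) To see this, let $K$ be isotropic and uniform on a symmetric convex body, so that $\|K\|_2^2=\sup K$. Take $V=1$, and let $g$ be the standard normal density.

Suppose a kernel in $\mathcal K$ has covariance $\Sigma$ with trace $\zeta$. Its squared bias is $\|g\|_2^2E\{1-\kappa(t)\}^2$, where $t\sim N(0,I/2)$. By Lemma 1(ii) and the Paley–Zygmund inequality, this lies between $c\min(1,\zeta)^2\|g\|_2^2$ and $\zeta^2\|g\|_2^2$. Also $\det\Sigma\le(\zeta/d)^d$. If $K_H$ has covariance of trace $\zeta$, then

$$R_2(K_H)^2\ge c\min(1,\zeta)^2\|g\|_2^2+n^{-1}\{(d/\zeta)^{d/2}\sup K-\|g\|_2^2\}.$$

Define $\zeta_0$ by $(d/\zeta_0)^{d/2}=n\zeta_0^2\|g\|_2^2$. As $n\to\infty$, $\zeta_0\to0$ and $n^{-1}=o(\zeta_0^2)$. The normal kernel with covariance $(\zeta_0/d)I$ has squared risk at most $2\zeta_0^2\|g\|_2^2$. For large $n$, Theorem 2 therefore supplies a $\zeta$ with

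$$c\min(1,\zeta)^2+\zeta_0^2(\zeta_0/\zeta)^{d/2}\sup K\le C\zeta_0^2 .$$

This forces $\zeta\le C\zeta_0$, and then $\sup K\le C^d$, which is the slicing bound.

We return now to the estimate studied by Benedetti. Let $0=x_0<x_1<\dots<x_n=1$ and $\Delta_i=x_i-x_{i-1}$. Suppose that $Y_i=g(x_i)+\varepsilon_i$, with i.i.d. errors of mean zero, and put $g=0$ outside $[0,1]$. The Priestley–Chao estimate is

$$g_K(x)=\sum_{i=1}^nY_i\,\Delta_i\,K(x-x_i),$$

and $R_p(K)$ is defined as before, by integration over the whole line.

**Theorem 4.** Let $1<p<\infty$ and $0<E|\varepsilon|^p<\infty$. Let $\Lambda<\infty$ be the sum of $\sup|g|$ and the total variation of $g$ on $[0,1]$, and put

$$\rho=\frac{\Lambda}{(E|\varepsilon|^p)^{1/p}}\cdot\frac{\max\Delta_i}{\min\Delta_i}.$$

For every $n$ and all kernels $K,L\in\mathcal K$ on the line, the Priestley–Chao estimates satisfy

$$\inf_{h>0}R_p(K_h)\le C_p(1+\rho)\inf_{h>0}R_p(L_h).$$

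*Proof.* Let $s(K)=|||g_K-Eg_K|||$, and let $w(K)=\|Eg_K-K*g\|_p$ be the quadrature error. We claim that $w(K)\le10\rho\,s(K)$ for every $K\in\mathcal K$.

Put $\Delta=\max\Delta_i$ and $M(x)=\max_{0\le i\le n}K(x-x_i)$. On a cell $[x_{i-1},x_i]$ not containing $x$ in its interior, $K(x-\cdot)$ is monotone and at most $M(x)$. The unimodal sequence $K(x-x_i)$ has total variation at most $2M(x)$. Such cells therefore contribute at most $2\Lambda\Delta M(x)$ to $|Eg_K(x)-K*g(x)|$.

A cell $J$ containing $x$ in its interior contributes at most

$$\Lambda\Big\{\Delta M(x)+\int_JK(x-y)\,dy\Big\}\le\Lambda\Big\{\Delta M(x)+2\int_JM(y)\,dy\Big\}.$$

Applying Jensen's inequality on each cell, we obtain $w(K)\le5\Lambda\Delta\|M\|_p$.

On the other hand, conditioning on a single error shows that

$$s(K)\ge(E|\varepsilon|^p)^{1/p}(\min\Delta_i)\,\big\|\max_{i\ge1}K(\cdot-x_i)\big\|_p .$$

The last norm is at least $\|M\|_p/2$, which proves the claim.

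Now rescale $K$ so that $\Sigma_K=h_p^2\Sigma_L$. Theorem 1 gives $b(K)\le C_pb(L)$. The Marcinkiewicz–Zygmund inequality and Lemma 3, with $v_i=\Delta_i\varepsilon_i$, give $s(K)\le C_ps(L)$. Hence

$$R_p(K)\le b(K)+w(K)+s(K)\le C_p\{b(L)+(1+\rho)s(L)\}.$$

Finally, $b(L)\le R_p(L)+w(L)$ and $s(L)\le2R_p(L)$. Apply the resulting bound to each $L_h$. ∎

## 6. Integrated Absolute Error

Both Theorem 1 and Lemma 3 require $p>1$. The following example, for density estimation, shows that Theorem 2 itself fails at $p=1$. Recall that the $L_1$ distance between two densities is at most 2.

**Theorem 5.** Let $L$ be the uniform kernel on $[-\sqrt3,\sqrt3]^d$, and let $K$ be the standard normal kernel. For every sufficiently large $d$, there are a density $g$ and a sample size $n$ such that

$$R_1(L)\le Cd^{-1/4},\qquad\inf_HR_1(K_H)\ge8/5 .$$

*Proof.* Let $m=\lfloor\delta d^{1/4}\rfloor$, where $\delta\le1$ is a small absolute constant to be chosen last. Write $L^{*k}$ for the $k$-fold convolution of $L$, and put

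$$g=\frac1m\sum_{k=m+1}^{2m}L^{*k},\qquad n=\big\lceil m^2(24\pi m)^{d/2}\big\rceil .$$

For large $d$ we have $n\le(200m)^{d/2}$. Lemma 1(iii), applied to each coordinate, gives $\sup g\le(C/m)^{d/2}$.

Consider first the uniform kernel. The sum defining $g-L*g$ telescopes, so $\|g-L*g\|_1\le2/m$.

A coordinate of $L^{*k}$ has moment generating function at most $\exp(kz^2/2)$. For $k\le3m$ it therefore satisfies $E\exp\{x_i^2/(12m)\}\le\sqrt2$. The Cauchy–Schwarz inequality with weight $\exp\{|x|^2/(12m)\}$ now gives

$$\int(L*g)^{1/2}\le(24\pi m)^{d/4}.$$

Since $L\le1$, the variance of $g_L(x)$ is at most $(L*g)(x)/n$. Hence $E\|g_L-L*g\|_1\le1/m$, and $R_1(L)\le3/m$.

Now let $K_H$ have covariance $\Gamma$, with largest eigenvalue $\gamma_1$ and mean eigenvalue $\bar\gamma$. Let $\eta>0$ be a small absolute constant. We distinguish three cases. In the last two we use $R_1(K_H)\ge\|K_H*g-g\|_1$, and exhibit a set whose probabilities under $g$ and $K_H*g$ differ by at least $\frac45$.

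(i) Suppose $\bar\gamma\le\eta$. By Markov's inequality, the estimate puts mass at least $\frac9{10}$ on the union of the $n$ balls of radius $(10\eta d)^{1/2}$ about the observations. The integral of $g$ over this union is at most

$$n\,(20\pi e\eta)^{d/2}(C/m)^{d/2}\le(C\eta)^{d/2}.$$

Fix $\eta$ so that this is at most $\frac1{10}$. Then $\|g_{K_H}-g\|_1\ge\frac85$ for every sample.

(ii) Suppose $\gamma_1\ge2000m$, and let $v$ be a corresponding unit eigenvector. Under $g$, the variance of $\langle x,v\rangle$ is at most $2m$, so the set $|\langle x,v\rangle|\le(20m)^{1/2}$ has probability at least $\frac9{10}$. Under $K_H*g$, the density of $\langle x,v\rangle$ is at most $(4000\pi m)^{-1/2}$, so the same set has probability at most $\frac1{10}$.

(iii) Suppose $\bar\gamma>\eta$ and $\gamma_1<2000m$. Put

$$q_j(x)=d^{-1}\sum_{i=1}^dx_i^j,\qquad W=q_4-3q_2^2+\tfrac65q_2 .$$

Let $x$ have density $K_H*L^{*k}$, with $m<k\le2m$. A coordinate of $L$ has variance 1 and fourth cumulant $-\frac65$. Hence

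$$Eq_2=k+\bar\gamma,\qquad Eq_4=3d^{-1}\sum_i(k+\Gamma_{ii})^2-\tfrac65k\ge3(k+\bar\gamma)^2-\tfrac65k .$$

The uniform law on $[-\sqrt3,\sqrt3]$ satisfies the Poincaré inequality $\operatorname{var}\phi\le2E|\nabla\phi|^2$. This inequality is preserved by products, the constants add under convolution, and the constant for $K_H$ is $\gamma_1$. Thus $x$ satisfies the inequality with constant $Cm$. By Lemma 1(i), $Ex_i^6\le Cm^3$, and it follows that

$$\operatorname{var}q_2\le Cm^2/d,\qquad\operatorname{var}q_4\le Cm^4/d .$$

Also $Eq_2\le Cm$. By Chebyshev's inequality, with probability at least $\frac9{10}$,

$$W\ge\tfrac65\bar\gamma-Cm^2d^{-1/2}\ge\tfrac65\eta-C\delta^2 .$$

Under $L^{*k}$, the same calculation with $\Gamma=0$ gives $|W|\le C\delta^2$ with probability at least $\frac9{10}$.

Choose $\delta$ so that $C\delta^2<\eta/2$, and average over $k$. The set $\{W>\eta/2\}$ then has probability at least $\frac9{10}$ under $K_H*g$, and at most $\frac1{10}$ under $g$. ∎

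Thus, for $1<p<\infty$, the dependence of the best symmetric log-concave kernel on the unknown function can change the risk only by a bounded factor, while for $p=1$ in high dimension it can decide whether the estimate works at all. We have not determined the best constants in Theorems 2 and 3, the worst ratio for $p=1$, or what happens for $p=\infty$. All the comparisons are between nonrandom bandwidths, and the selection of a bandwidth from the data is a separate problem.
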